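# How Much Can Rewiring Help a GNN? Sampling Rates for Global Edge Masking in Fixed-Depth Lipschitz Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

If the edges of a sampled graph are rewired to help a graph neural network, can the same gain be obtained on the population? Edge sensitivities settle this for infinitesimal changes. A global rewiring has one free variable per edge and changes every later message, so it might exploit accidents of the sample.

This paper bounds that effect for message-passing networks of fixed depth whose node maps are bounded and Lipschitz in Euclidean norm. A rewiring is an arbitrary mask on existing and candidate edges. For any dense graphon, the set of outcomes reachable by rewiring an $n$-node sample is within expected Hausdorff distance $O(n^{-1/4})$ of the population's set, whatever the width. At total width $D$, the bound $O(\sqrt{D/n}\log^{3/2}n)$ also holds. Sampling edges at density $\kappa$ adds $O((n\kappa)^{-1/2})$. For an arbitrary $N$-node graph with at most $\Delta$ existing or candidate edges per node, and messages normalized by $\Delta$, the node-sampling bounds hold with $n\Delta/N$ in place of $n$.

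A lower bound shows that the dense rates are essentially optimal for this class. Already for one-layer networks, every estimator of the best rewiring value has worst-case error $\Omega(\min\{n^{-1/4},\sqrt{D/n}\})$. The width-free sample complexity of global rewiring is therefore $\Theta(\varepsilon^{-4})$, although $O(\varepsilon^{-2})$ nodes suffice to evaluate any one rewiring fixed in advance.

## 1 Introduction

Structure learning, mask-based explanation and structural attacks all search over the edges of a graph. On a large graph it is natural to run that search on a subsample. This raises a global question: *if some rewiring achieves a given loss at a given cost on the sample, does some rewiring do as well on the population, and conversely?*

Anonymous (2026) answers the first-order version. That paper writes the derivative of the task loss with respect to a graphon as a product of forward and backward signals, and proves that this field is stable in cut distance. It explicitly leaves open large interventions, global optimality, sparse graphs, and joint training of features and topology.

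A global result has to deal with adaptivity. The optimizer sees the sample and then chooses up to order $n^2$ edge weights, while the sample contains only $n$ independent nodes. The messages on which those weights act also depend on the choice.

The main theorem compares all rewirings at once. For bounded Lipschitz networks of fixed depth, every outcome reachable on the sample is nearly reachable on the population, and conversely. On dense graphs, with total width $D$, the expected error is at most

$$
C\min\Big\{n^{-1/4},\ \sqrt{D/n}\,\log^{3/2}(e+n)\Big\}. \tag{1}
$$

The constant does not depend on the width or the input dimension. No smoothness of the graphon or alignment of nodes is required. The theorem extends to sparse graphs whose sampled degree grows, however slowly, provided that insertions come from a candidate set of comparable degree. At an additional cost depending on the parameter count, it is also uniform over trained parameters.

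A lower bound matches (1) up to the logarithm, and up to a constant when $D\ge\sqrt n$. Width therefore makes global rewiring statistically harder until $D$ reaches about $\sqrt n$, and no harder after that.

## 2 Related Work

**Graph limits for neural networks.** Transferability results compare a network's computation across graphs that approximate a common limit (Ruiz et al., 2020; Levie, 2023). Yan et al. (2026) treat adjoints and parameter gradients on sparse random graphs. Anonymous (2026) treats the derivative with respect to the kernel, as well as a fixed number of gradient updates under aligned $L^2$ convergence. None of these results controls an optimum over edges. Such optima arise in structure learning (Franceschi et al., 2019), explanation (Ying et al., 2019) and certification against a set of editable edges (Bojchevski & Günnemann, 2019).

**Optimization on random subgraphs.** Subsampling theorems for problems with *vertex* variables go back to Goldreich et al. (1998), Alon et al. (2003) and Barak et al. (2011). Bender & Krauthgamer (2026) and Bei & Wu (2026) obtained the optimal sample size $\Theta(\varepsilon^{-2})$ for dense Max-Cut, and the latter also for fixed-alphabet constraint problems; see also He (2026). Those objectives are multilinear in the vertex variables. For *edge* variables on dense graphs, Lovász & Vesztergombi (2013) show that optimizing an estimable parameter over edge colorings preserves estimability. The explicit bound of Karpinski & Markó (2014) is triply exponential. Theorem 5 shows that the exponent 2 of the vertex problems fails for wide networks.

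**Borrowed ideas.** Bender & Krauthgamer match solutions under two vertex distributions by a minimax argument, and Bei & Wu use repeated halving. Both devices appear below. Theorem 1 is a duality in the style of Gale (1957), and the averaging in Lemma 8 follows Frank & Wolfe (1956). Lemma 9 uses Maurey's empirical method (Pisier, 1981) and a packing argument in the style of Dudley (1978). The lower bound draws on Feldman's (2016) random functions on an exponentially large code and on the square layout of a protocol of Aaronson & Wigderson (2009).

## 3 From One Edge to All Rewirings

**Channels and masks.** Throughout, $|\cdot|$ is the Euclidean norm and $\operatorname{avg}$ is the average over nodes. A graph $G$ has $n$ nodes with data $x_i$ in an arbitrary measurable space. The data may include features, targets and supervision weights. The graph also has $s$ *channels* $a^1,\dots,a^s$, which are symmetric nonnegative matrices with zero diagonal. Put

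$$
a=\sum_c a^c,\qquad \deg_i=\frac1n\sum_j a_{ij},\qquad \operatorname{exc}(G)=\operatorname{avg}_i(\deg_i-4)_+ .
$$

Each channel is either editable, with $I_c=[0,1]$, or fixed, with $I_c=\{1\}$. A *mask* $M$ consists of symmetric matrices $M^c$ with entries in $I_c$. It is *hard* if every entry is 0 or 1. Deletions use an editable channel of existing edges. Insertions use a second one of candidate pairs, which in a dense graph may contain all non-edges.

**Network and outcome.** For $\ell=1,\dots,L$, node $i$ sends $\phi_i^\ell$ and receives $\psi_i^\ell=(\psi_i^{\ell,c})_c$. It then produces an output $o_i$:

$$
\phi_i^\ell=\Gamma^\ell(x_i,\psi_i^1,\dots,\psi_i^{\ell-1}),\qquad
\psi_i^{\ell,c}=\frac1n\sum_j a^c_{ij}M^c_{ij}\phi_j^\ell,\qquad
o_i=\Gamma^{L+1}(x_i,\psi_i^1,\dots,\psi_i^L). \tag{2}
$$

Concatenating layers gives $\phi_i\in\mathbb R^D$ and $\psi_i\in(\mathbb R^D)^s$, where $D$ is the *total width*. Abbreviate (2) as $(\phi_i,o_i)=\Gamma(x_i,\psi_i)$ and $\psi=T_M\phi$. The *outcome* of a mask and the *reachable set* are

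$$
O(M)=\operatorname{avg}_i o_i,\qquad \mathcal O(G)=\{O(M):M\text{ is a mask}\}.
$$

The output may have any finite dimension, so it can record a loss, an edit cost and other statistics together.

**Standing assumptions.** The map $\Gamma$ is measurable in $x$ and $\Lambda$-Lipschitz in $\psi$, with $|\phi|\le1$ and $|o|\le1$. Other bounds reduce to these by rescaling. **Constants $C$ depend only on $L$, $\Lambda$ and $s$.**

On dense graphs, the residual difference network of Anonymous (2026) has this form with messages $(h^\ell,1)$, because its states stay in a bounded ball. Its optimized ridge loss is a Lipschitz function of averaged moments when the supervised mass is bounded below.

**Populations and samples.** A population $W$ consists of measurable data $x(u)$, $u\in[0,1]$, and symmetric measurable kernels $W^c\ge0$. For some $K\ge1$, they satisfy

$$
\sum_cW^c(u,v)\le K,\qquad \int_0^1\sum_cW^c(u,v)\,dv\le1. \tag{3}
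$$

Define $\mathcal O(W)$ using integrals and measurable symmetric masks in (2).

Draw $u_1,\dots,u_n$ independently and uniformly. The weighted sample $\bar G_n$ has data $x(u_i)$ and weights $\bar a^c_{ij}=W^c(u_i,u_j)$ for $i\ne j$. The observed sample $G_n$ has the same data. Given the $u_i$, its weight vectors $(a^c_{ij})_c$ are independent over pairs $i<j$, have means $(\bar a^c_{ij})_c$, and satisfy $a_{ij}\le K'$ for some $K'\ge K$. Channels on the same pair may be dependent. Set

$$
d=n/K,\qquad d'=n/K'.
$$

Dense Bernoulli sampling has $d=d'=n$. Sampling a graphon with edge probabilities $\kappa W$ and edge weight $1/\kappa$ has $d=n$ and $d'=n\kappa$.

## 4 The Dual of a Rewiring

The first step replaces edge variables by node variables. A *proposal* $\hat\psi$ specifies what each node should receive. It determines $(\hat\phi_i,\hat o_i)=\Gamma(x_i,\hat\psi_i)$, and its residual under a mask is

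$$
\operatorname{res}(\hat\psi,M)=\operatorname{avg}_i|\hat\psi_i-(T_M\hat\phi)_i|.
$$

Let $\rho_c(t)=\max_{m\in I_c}mt$. This equals $t_+$ on an editable channel and $t$ on a fixed one.

**Theorem 1 (Realizable messages).** *For every graph and proposal,*

$$
\boxed{\ \min_M\operatorname{res}(\hat\psi,M)=\max_{|r_i|\le1}\Big\{\operatorname{avg}_i r_i\cdot\hat\psi_i-\frac1{n^2}\sum_{i<j}\sum_c a^c_{ij}\,\rho_c(S^c_{ij})\Big\},\ } \tag{4}
$$

*where $r_i=(r_i^c)_c\in(\mathbb R^D)^s$ and $S^c_{ij}=r_i^c\cdot\hat\phi_j+r_j^c\cdot\hat\phi_i$. Some mask produces $\hat\psi$ exactly when this value is zero. Moreover, every mask satisfies*

$$
|O(M)-\operatorname{avg}_i\hat o_i|\le C\big(\operatorname{res}(\hat\psi,M)+\operatorname{exc}(G)\big). \tag{5}
$$

*Inequality (5) also holds for populations, with zero excess.*

**Relation to edge sensitivity.** For the message $(h_i,1)$ and a multiplier of the form $(-b_i,\,b_i\cdot h_i)$, the score is

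$$
S_{ij}=(h_i-h_j)\cdot(b_i-b_j).
$$

When $b$ is the backpropagated signal, this is one layer of the sensitivity field of Anonymous (2026), up to scale. The first-order theory evaluates that one field. Formula (4) decides which finite changes are possible by testing the positive parts of the scores of all multipliers. The proof is in Appendix A.2.

## 5 Population Stability of Global Rewiring

### 5.1 Stability of the reachable set

Write $\operatorname{dist}_H$ for Hausdorff distance, and let

$$
\delta(d,D)=\min\Big\{d^{-1/4},\ \sqrt{D/d}\,\log^{3/2}(e+d)\Big\}.
$$

**Theorem 2 (Sampling preserves all rewiring outcomes).** *Let $W$ satisfy (3). Let $\mathcal N$ be a finite family of networks satisfying the standing assumptions, each of total width at most $D$. Then*

$$
\boxed{\ \mathbb E\max_{\Gamma\in\mathcal N}\operatorname{dist}_H\big(\mathcal O_\Gamma(G_n),\mathcal O_\Gamma(W)\big)\le C\Big(\delta(d,D)+\frac1{\sqrt{d'}}+\sqrt{\frac{\log|\mathcal N|}{n}}\Big).\ } \tag{6}
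$$

*The bound remains true if only hard masks are allowed on $G_n$.*

The proof compares a graph with a random half of itself. Through (4), a rewiring can be moved between the two whenever they give similar averages to a certain class of node functions. That class is small for a reason specific to message passing: the messages that one node can receive, over all masks, form a set of bounded Gaussian width. Averaging and Lipschitz updates both preserve this property, and neither introduces the dimension. Appendices A.3–A.7 give the details.

### 5.2 Arbitrary finite graphs

The large graph need not come from a random model.

**Corollary 3 (Subsampling a given graph).** *Let $G$ have $N$ nodes and unweighted channels, with at most $\Delta\le sN$ edges at each node over all channels. Give every edge weight $N/\Delta$, so that messages are summed and divided by $\Delta$. Let $G_n$ be induced by $n\le N$ uniform draws with replacement, with the same edge weight. For any network satisfying the standing assumptions,*

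$$
\mathbb E\operatorname{dist}_H\big(\mathcal O(G_n),\mathcal O(G)\big)\le C\,\delta(n\Delta/N,D).
$$

A subsample with degree scale $O(\varepsilon^{-4})$ thus preserves every outcome to within $\varepsilon$ in expectation. There is no factor of $\log N$.

### 5.3 Optima, routes and joint training

For a 1-Lipschitz objective $F$, the values of $\inf_MF(O(M))$ on two graphs differ by at most the Hausdorff distance of their reachable sets. The same holds for suprema. Theorem 2 therefore controls both the best rewiring and the worst attack.

**Which routes are used.** Partition the population into finitely many groups, recorded in $x$. Append each sender's group indicator to its message. Append to the output the tensor product of the receiver's group indicator with the group totals it receives. Clipping this at norm 4 changes its average by at most $\operatorname{exc}(G)$, which has expectation $O(1/d')$ by (12).

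The outcome now includes the table of communication between groups. Every optimal sample rewiring then has a nearly optimal population counterpart with nearly the same table in Frobenius norm. Linear edit costs can be recorded in the same way, using a fixed copy of a channel to count its original edges.

**Corollary 4 (Trained parameters).** *Let $\Gamma_\theta$ satisfy the standing assumptions, with total width at most $D$, for all $\theta$ in the unit ball of $\mathbb R^P$. Suppose that $|\Gamma_\theta-\Gamma_{\theta'}|\le\Lambda|\theta-\theta'|$ pointwise. Then*

$$
\mathbb E\sup_\theta\operatorname{dist}_H\big(\mathcal O_\theta(G_n),\mathcal O_\theta(W)\big)\le C\Big(\delta(d,D)+\frac1{\sqrt{d'}}+\sqrt{\frac{P\log(en)}n}\Big).
$$

*For 1-Lipschitz $F$, this also bounds the expected sampling errors of the joint training value $\inf_\theta\inf_MF(O_\theta(M))$ and the adversarial training value $\inf_\theta\sup_MF(O_\theta(M))$.*

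## 6 Sharpness

### 6.1 Choosing the mask changes the exponent

A population mask fixed in advance can be evaluated on a dense sample with error $O(n^{-1/2})$ at every width (Appendix A.6). The value of the best mask is harder to estimate, by any method.

**Theorem 5 (Minimax lower bound).** *There is an absolute constant $c>0$ with the following property. For all $n\ge1$ and $D\ge2$, there are a network with $L=\Lambda=s=1$, width at most $D$ and scalar output, and a finite family of populations with the editable kernel $W^1\equiv1$, such that every estimator $\hat J(G_n)$ satisfies*

$$
\Pr\Big\{|\hat J(G_n)-\sup\mathcal O(W)|\ge c\min\{n^{-1/4},\sqrt{D/n}\}\Big\}\ge c
$$

*for some population in the family.*

The construction uses width $2m$. Each of $m$ teams must agree on one of exponentially many connection patterns, and Lipschitz continuity limits the reward to order $m^{-1/2}$. Deciding whether good patterns exist requires order $m^2$ nodes. Taking $m\approx\sqrt n$ gives the exponent $1/4$. Appendix A.8 has the proof.

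*Together, Theorems 2 and 5 show that the width-free sample complexity on dense graphs is $\Theta(\varepsilon^{-4})$ for expected error $\varepsilon$, and that optimizing on the sample attains it.*

### 6.2 The sampled degree must grow

Take one fixed channel $W^1\equiv1$, sampled at density $\kappa\in[1/n,1/2]$. Let $\phi=1$ and $o=\min\{1,|\psi-1|\}$. The population outcome is 0. In the sample, $\psi_i$ has the law of $\operatorname{Bin}(n-1,\kappa)/(n\kappa)$, which differs from 1 by at least $c(n\kappa)^{-1/2}$ with probability at least $c$. The term $1/\sqrt{d'}$ in (6) is therefore necessary.

## 7 Discussion

For bounded Lipschitz networks of fixed depth, the whole trade-off between loss, edit cost and group-level routing is a population quantity. A search on a sample cannot overstate it by more than (6), however the search is carried out.

The results have several limits.

- The constants may grow exponentially with depth, and the node maps must be bounded in Euclidean norm.
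- In sparse graphs, candidate insertions count toward the degree bound.
- The population rewiring may use all node data, including targets. The theorem does not concern prediction at unlabeled nodes, and it does not give an efficient optimizer.
- Theorem 5 concerns dense graphs and general Lipschitz node maps. Particular architectures may converge faster.
- For $D\ll\sqrt n$, the upper and lower bounds differ by a factor of up to $\log^{3/2}n$.

## A Proofs and Technical Details

### A.1 Standard tools

Below, $\omega_k$ are independent uniform signs and $g$ is a standard Gaussian vector. Fact (T1) is due to Sion (1958). For the others, see Ledoux & Talagrand (1991) and Vershynin (2018). Their constants are absolute.

**(T1) Minimax.** Let $X,Y$ be convex subsets of normed spaces, with $Y$ compact. If $F$ is continuous and convex in $x$, and continuous and concave in $y$, then $\inf_x\max_yF=\max_y\inf_xF$.

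**(T2) Symmetrization and contraction.** Let $p\in\{1,2\}$. Independent bounded random functions $Z_k$ satisfy
$$
\mathbb E\sup\Big|\sum_k(Z_k-\mathbb EZ_k)\Big|^p\le2^p\,\mathbb E\sup\Big|\sum_k\omega_kZ_k\Big|^p.
$$
If $\rho$ is 1-Lipschitz with $\rho(0)=0$ and $A$ is bounded, then
$$
\mathbb E\sup_{t\in A}\Big|\sum_k\omega_k\rho(t_k)\Big|^p\le2^p\,\mathbb E\sup_{t\in A}\Big|\sum_k\omega_kt_k\Big|^p.
$$

**(T3) Gaussian width.** The quantity $\gamma(A)=\mathbb E\sup_{y\in A}g\cdot y$ is additive over Minkowski sums and Cartesian products, and is unchanged by taking convex hulls. A $\Lambda$-Lipschitz map increases it by a factor of at most $\Lambda$ (Sudakov–Fernique). For $A$ in the unit ball,
$$
\gamma(A\cup\{0\})\le\gamma(A)+1,\qquad \mathbb E\sup_{y\in A}|g\cdot y|^2\le C(\gamma(A)+1)^2.
$$

**(T4) Nets.** A subset $A$ of the unit ball of $\mathbb R^k$ contains a Euclidean $\varepsilon$-net of log-size at most $C\gamma(A)^2/\varepsilon^2$ (Sudakov). For $\varepsilon\le1$, it also contains one of log-size at most $k\log(3/\varepsilon)$. For any seminorm $p$, the Euclidean unit ball contains an $\varepsilon$-net in $p$ of log-size at most $C\,\mathbb Ep(g)^2/\varepsilon^2$ (dual Sudakov).

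**(T5) Dudley's bound.** Suppose a centered process $X_h$ has sub-Gaussian increments at scale $\|h-h'\|/\sqrt n$, and $|X_h-X_{h'}|\le\|h-h'\|$. If $N(\varepsilon)$ are the covering numbers of its index set, then for every $t>0$,
$$
\mathbb E\sup_h|X_h-X_{h_0}|\le C\Big(t+n^{-1/2}\int_t^\infty\sqrt{\log N(\varepsilon)}\,d\varepsilon\Big).
$$

**(T6) Grothendieck's inequality.** For vectors $r_i,\phi_j$ in a Euclidean unit ball,
$$
\Big|\sum_{ij}B_{ij}\,r_i\cdot\phi_j\Big|\le C\max_{y,z\in\{\pm1\}^n}\sum_{ij}B_{ij}y_iz_j.
$$

### A.2 Duality and rounding

*Proof of Theorem 1.* Write each norm in the residual as a maximum over $|r_i|\le1$, and exchange minimum and maximum by (T1). By symmetry,

$$
\operatorname{avg}_i r_i\cdot(T_M\hat\phi)_i=n^{-2}\sum_{i<j}\sum_ca^c_{ij}M^c_{ij}S^c_{ij}.
$$

Optimizing each mask entry separately gives (4). If the residual is zero, induction over layers shows that $\hat\psi$ solves (2). Conversely, the true messages of a mask have zero residual.

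For (5), let $\psi$ be the true messages under $M$. Put $e_\ell=\operatorname{avg}_i|\psi_i^{\le\ell}-\hat\psi_i^{\le\ell}|$, with $e_0=0$. Since $|\phi_j^\ell-\hat\phi_j^\ell|\le2$,

$$
e_\ell\le e_{\ell-1}+\operatorname{res}+\operatorname{avg}_j\deg_j|\phi^\ell_j-\hat\phi^\ell_j|
\le(1+4\Lambda)e_{\ell-1}+\operatorname{res}+2\operatorname{exc}(G).
$$

The left side of (5) is at most $\Lambda e_L$. The same argument works with integrals. □

**Lemma 6 (Rounding).** *Let $G$ have $n$ nodes and $a_{ij}\le K$, where $K\ge1$. Give its nodes independent random labels $\xi_i$. Suppose $\hat\psi_i$ depends only on $\xi_i$, and $m$ is a random mask whose entries at $ij$ depend only on $(\xi_i,\xi_j)$. Put*

$$
R=\operatorname{avg}_i\mathbb E\big|\hat\psi_i-\mathbb E[(T_m\hat\phi)_i\mid\xi_i]\big|.
$$

*Then some hard mask $M$ satisfies*

$$
|O(M)-\operatorname{avg}_i\mathbb E\hat o_i|\le C\Big(R+\sqrt{K(1+\operatorname{avg}\deg)/n}+\operatorname{exc}(G)\Big).
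$$

*Proof.* Given the labels, draw $M^c_{ij}\sim\operatorname{Bernoulli}(m^c_{ij})$ independently for $i<j$ and all $c$. Conditional on $\xi_i$, the vectors $(a^c_{ij}M^c_{ij}\hat\phi_j)_c$ for $j\ne i$ are independent and have norms at most $a_{ij}$. Thus $(T_M\hat\phi)_i$ has conditional mean $\mathbb E[(T_m\hat\phi)_i\mid\xi_i]$ and conditional variance at most $K\deg_i/n$. The variance of $\operatorname{avg}\hat o_i$ is at most $1/n$. By (5), the claimed bound holds in expectation, hence for some realization. □

### A.3 The messages available to one node

In this subsection and the next two, fix a network and a graph $G$ on a set $V$ of $N=2n$ nodes, with

$$
a_{uv}\le K,\qquad \deg_u\le2,\qquad d=n/K\ge1. \tag{7}
$$

Call a probability vector $\nu$ on $V$ *admissible* if $\nu_v\le2/N$ for all $v$. Then $\sum_v\nu_va_{uv}\le4$. The uniform distributions on $V$ and on any $n$ of its nodes are admissible.

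Starting from a one-point set $\Psi_0(u)$, define

$$
\Phi_\ell(v)=\Gamma^\ell(x_v,\Psi_{\ell-1}(v)),\qquad
\Psi_\ell(u)=\Psi_{\ell-1}(u)\times\prod_c\Big(\frac2N\sum_va^c_{uv}\operatorname{conv}(\Phi_\ell(v)\cup\{0\})\Big),
$$

where the sum is a Minkowski sum. Put $\Psi(u)=\Psi_L(u)$. Let $\Phi(u)$ and $Y(u)$ be the sets of values of $\phi$ and $o$ in $\Gamma(x_u,\psi)$ as $\psi$ ranges over $\Psi(u)$. These sets are compact and lie in balls of radius $C$.

By induction over layers, $\Psi(u)$ contains the true messages of $u$ under every mask, both on $G$ and on every induced graph $G[U]$ with $|U|=n$ and $u\in U$.

**Lemma 7 (Bounded Gaussian width).** *For every $u$, $\gamma(\Phi(u))\le C$ and $\gamma(Y(u))\le C$.*

*Proof.* Let $\gamma_\ell=\max_u\gamma(\Psi_\ell(u))$, so $\gamma_0=0$. By (T3) and (7),
$$
\gamma_\ell\le\gamma_{\ell-1}+4(\Lambda\gamma_{\ell-1}+1).
$$
Both $\Phi(u)$ and $Y(u)$ are $\Lambda$-Lipschitz images of $\Psi(u)$. □

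### A.4 Moving a rewiring between a graph and its half

A *source* is a finitely supported probability measure $\tau$ on triples $(v,\phi',r')$, with $\phi'\in\Phi(v)$, $r'$ in the unit ball of $(\mathbb R^D)^s$, and admissible $V$-marginal. Its *field* is

$$
f_\tau(u;r,\phi)=\int\sum_ca^c_{uv}\,\rho_c(r^c\cdot\phi'+r'^c\cdot\phi)\,d\tau,\qquad |r|\le1,\quad \phi\in\Phi(u).
$$

A *state* is a pair $\xi=(u,\psi_\xi)$ with $\psi_\xi\in\Psi(u)$. Write $(\phi_\xi,o_\xi)=\Gamma(x_u,\psi_\xi)$ and

$$
H_\tau(\xi)=\max_{|r|\le1}\{r\cdot\psi_\xi-f_\tau(u;r,\phi_\xi)\}.
$$

Let $\mathcal H$ consist of the functions

$$
h(u)=\min_{\xi\in\{u\}\times\Psi(u)}\big\{H_{\tau_1}(\xi)+\tfrac12H_{\tau_2}(\xi)+\lambda\cdot o_\xi\big\} \tag{8}
$$

for all sources $\tau_1,\tau_2$ and all $|\lambda|\le1$. They satisfy $|h|\le C$. The class does not depend on any choice of half.

**Lemma 8 (Transfer).** *For $U\subset V$ with $|U|=n$, let $\eta=\sup_{h\in\mathcal H}|\operatorname{avg}_Uh-\operatorname{avg}_Vh|$. Then*

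$$
\operatorname{dist}_H(\mathcal O(G),\mathcal O(G[U]))\le C(\eta+d^{-1/2}).
$$

*Proof.* **A two-sided residual.** A *labeling* is a finitely supported probability measure on states with admissible $V$-marginal. For states $\xi,\zeta$, let $a^c_{\xi\zeta}$ be the weight between their nodes. For labelings $\pi,\sigma$, define

$$
\begin{aligned}
R(\pi,\sigma)=\min_m\Big\{&\int\Big|\psi_\xi-\Big(\int a^c_{\xi\zeta}m^c_{\xi\zeta}\phi_\zeta\,d\sigma(\zeta)\Big)_c\Big|\,d\pi(\xi)\\
&+\int\Big|\psi_\zeta-\Big(\int a^c_{\xi\zeta}m^c_{\xi\zeta}\phi_\xi\,d\pi(\xi)\Big)_c\Big|\,d\sigma(\zeta)\Big\}.
\end{aligned}
$$

Here $m^c_{\xi\zeta}\in I_c$ need not be symmetric. The function $R$ is symmetric and takes values in $[0,C]$.

Dualize as in Theorem 1, with multipliers $r_\xi$ for the first integral and $r'_\zeta$ for the second. Maximizing over each $r_\xi$ gives

$$
R(\pi,\sigma)=\max_{|r'_\zeta|\le1}\Big\{\int r'_\zeta\cdot\psi_\zeta\,d\sigma+\int H_{\tau(\sigma,r')}\,d\pi\Big\}, \tag{9}
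$$

where $\tau(\sigma,r')$ is the law of $(v,\phi_\zeta,r'_\zeta)$ for $\zeta=(v,\psi_\zeta)\sim\sigma$.

The expression in braces is affine in $\pi$. Hence $R$ is convex in its first argument, and by symmetry in its second. The expression is also continuous and concave in $r'$, since $H$ is a maximum over $r$ of a function jointly concave in $(r,r')$.

**Replacing one side.** Let $\mu,\nu$ be the uniform distributions on $V$ and $U$, in either order. Fix a mask on the graph of $\mu$, and let $\pi_0$ be the labeling given by its true messages. Then $R(\pi_0,\pi_0)=0$, and the outcome is $O_0=\int o\,d\pi_0$. For any labeling $\sigma$, put

$$
F_\sigma(\pi)=R(\pi,\pi_0)+\tfrac12R(\pi,\sigma)+\Big|\int o\,d\pi-O_0\Big|.
$$

By (9), $F_\sigma(\pi)=\max_y\{b(y)+\int g_y\,d\pi\}$. Here $y=(r'_1,r'_2,\lambda)$ ranges over a finite-dimensional compact convex set, $b(y)$ does not depend on $\pi$, and $g_y$ is the expression minimized in (8). The function being maximized is concave in $y$.

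Let $h_y\in\mathcal H$ be the nodewise minimum of $g_y$. Apply (T1) to the labelings with marginal $\nu$, under the total variation norm:

$$
\begin{aligned}
\inf_{\pi\text{ with marginal }\nu}F_\sigma(\pi)
&=\max_y\Big\{b(y)+\int h_y\,d\nu\Big\}\\
&\le\eta+\max_y\Big\{b(y)+\int h_y\,d\mu\Big\}\\
&\le\eta+F_\sigma(\pi_0)=\eta+\tfrac12R(\pi_0,\sigma).
\end{aligned} \tag{10}
$$

**Replacing both sides.** Fix $\eta'>\eta$. Construct labelings $\pi_1,\pi_2,\dots$ with marginal $\nu$, and write $\bar\pi_t=t^{-1}\sum_{k=1}^t\pi_k$. By (10), choose $\pi_1$ with $F_{\pi_0}(\pi_1)\le\eta'$.

Suppose $R(\bar\pi_t,\pi_0)\le2\eta'$, which holds for $t=1$. Then (10) provides $\pi_{t+1}$ with $F_{\bar\pi_t}(\pi_{t+1})\le2\eta'$. In particular,

$$
R(\pi_{t+1},\pi_0)\le2\eta',\qquad R(\pi_{t+1},\bar\pi_t)\le4\eta',\qquad \Big|\int o\,d\pi_{t+1}-O_0\Big|\le2\eta'.
$$

Convexity gives $R(\bar\pi_{t+1},\pi_0)\le2\eta'$, so the construction continues. Convexity in each argument, together with symmetry, gives

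$$
(t+1)^2R(\bar\pi_{t+1},\bar\pi_{t+1})\le t^2R(\bar\pi_t,\bar\pi_t)+8t\eta'+C.
$$

Summing yields $R(\bar\pi_t,\bar\pi_t)\le4\eta'+C/t$. Also $|\int o\,d\bar\pi_t-O_0|\le2\eta'$.

**Returning to a mask.** Take an array $m$ attaining $R(\bar\pi_t,\bar\pi_t)$, and replace it by $(m_{\xi\zeta}+m_{\zeta\xi})/2$. Label the nodes in the support of $\nu$ independently, using the conditional laws of $\bar\pi_t$. By the triangle inequality, the quantity $R$ in Lemma 6 is at most $\frac12R(\bar\pi_t,\bar\pi_t)$.

The graph of $\nu$ has at least $n$ nodes and degrees at most 4. Lemma 6 therefore gives it an outcome within $C(\eta'+1/t+d^{-1/2})$ of $O_0$. Let $t\to\infty$ and $\eta'\downarrow\eta$. □

### A.5 The size of the test class

For $0<\varepsilon\le1$, put $D_\varepsilon=\min\{D\log(3/\varepsilon),\varepsilon^{-2}\}$, which is at least 1.

**Lemma 9 (Entropy).** *In the norm $(\operatorname{avg}_Vh^2)^{1/2}$, the class $\mathcal H$ has an $\varepsilon$-cover of log-size at most $CK\varepsilon^{-2}D_\varepsilon$.*

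*Proof.* Measure fields by

$$
\|f\|^2=\operatorname{avg}_u\sup_{|r|\le1,\ \phi\in\Phi(u)}|f(u;r,\phi)|^2.
$$

**Finite alphabets.** By Lemma 7 and (T4), each $\Phi(v)$ has an $\varepsilon$-net of log-size at most $CD_\varepsilon$. For $y\in(\mathbb R^D)^s$, define the seminorms

$$
[y]_u=\max_c\sup_{\phi\in\Phi(u)}|y^c\cdot\phi|,\qquad p_v(y)=\big(\operatorname{avg}_ua_{uv}[y]_u^2\big)^{1/2}.
$$

Lemma 7, (T3) and (7) give $\mathbb Ep_v(g)^2\le C$. Also $p_v(y)\le\sqrt2|y|$. By (T4), the unit ball has an $\varepsilon$-net in $p_v$ of log-size at most $CD_\varepsilon$.

Move every atom $(v,\phi',r')$ of a source $\tau$ to nearest points $(v,\tilde\phi',\tilde r')$ of these nets. Call the resulting source $\tilde\tau$ *quantized*. Since $\int a_{uv}\,d\tau\le4$, Cauchy–Schwarz gives

$$
\|f_\tau-f_{\tilde\tau}\|^2\le\operatorname{avg}_u\Big(\int a_{uv}\big(\varepsilon+[r'-\tilde r']_u\big)d\tau\Big)^2
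\le8\int\big(2\varepsilon^2+p_v(r'-\tilde r')^2\big)d\tau\le24\varepsilon^2.
$$

**Few atoms.** Let $\tau$ be quantized, with $V$-marginal $(\tau_v)$. Draw $v_1,\dots,v_m$ independently and uniformly from $V$. Independently for each $k$, with probability $N\tau_{v_k}/2$ draw $(\phi'_k,r'_k)$ from $\tau(\cdot\mid v_k)$, and otherwise set it to $(0,0)$. The random field

$$
\hat f(u;r,\phi)=\frac2m\sum_{k=1}^m\sum_ca^c_{uv_k}\rho_c(r^c\cdot\phi'_k+r_k'^c\cdot\phi)
$$

has mean $f_\tau$. Apply (T2) to each channel, using $a\rho_c(t)=\rho_c(at)$ for $a\ge0$. For every $u$,

$$
\mathbb E\sup_{r,\phi}|\hat f-f_\tau|^2
\le\frac C{m^2}\sum_c\mathbb E\Big(\Big|\sum_k\omega_ka^c_{uv_k}\phi'_k\Big|^2+\Big|\sum_k\omega_ka^c_{uv_k}r_k'^c\Big|^2\Big)
\le\frac Cm\operatorname{avg}_va_{uv}^2\le\frac{CK}m.
$$

Take $m=\lceil C'K/\varepsilon^2\rceil$ with $C'$ large enough. Markov's inequality then gives $\|\hat f-f_\tau\|\le\varepsilon$ with probability at least $1/2$.

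**Counting.** For a fixed tuple $(v_1,\dots,v_m)$, the field $\hat f$ lies in a list of at most $\exp(CmD_\varepsilon)$ functions. Neither this list nor the law of the tuple depends on $\tau$.

Suppose $Q$ quantized fields are pairwise more than $2\varepsilon$ apart. By averaging, some tuple has a list that approximates at least $Q/2$ of them within $\varepsilon$. No entry of the list approximates two. Hence $Q\le2\exp(CmD_\varepsilon)$. A maximal separated family therefore covers all fields within $7\varepsilon$ and has log-size at most $CK\varepsilon^{-2}D_\varepsilon$.

Finally, cover the vectors $\lambda$ in the seminorm $p(\lambda)=(\operatorname{avg}_u\sup_{o\in Y(u)}|\lambda\cdot o|^2)^{1/2}$. By Lemma 7, (T3) and (T4), this costs log-size at most $C\varepsilon^{-2}$. Minima and maxima are 1-Lipschitz in the supremum norm. Two functions of the form (8) are thus at distance at most

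$$
\|f_{\tau_1}-f_{\tau_1'}\|+\|f_{\tau_2}-f_{\tau_2'}\|+p(\lambda-\lambda').
$$

Combine the three covers and rescale $\varepsilon$ by a constant. □

**A random half.** Identify $V$ with $\{1,\dots,2n\}$. Form $U$ by choosing one node from each pair $\{i,n+i\}$, independently and uniformly. Then

$$
\operatorname{avg}_Uh-\operatorname{avg}_Vh=\frac1N\sum_{i\le n}\omega_i\big(h(i)-h(n+i)\big).
$$

Since $|h|\le C$, Lemma 9 and (T5) give, for $0<t\le1$,

$$
\mathbb E\eta\le C\Big(t+d^{-1/2}+d^{-1/2}\int_t^1\frac{\sqrt{D_\varepsilon}}\varepsilon\,d\varepsilon\Big).
$$

Using $D_\varepsilon\le\varepsilon^{-2}$ and $t=d^{-1/4}$ bounds this by $Cd^{-1/4}$. Using $D_\varepsilon\le D\log(3/\varepsilon)$ and $t=d^{-1/2}$ bounds it by $C\sqrt{D/d}\log^{3/2}(e+d)$.

Changing one sign changes $\eta$ by at most $C/n$. By McDiarmid's inequality, $\eta-\mathbb E\eta$ is sub-Gaussian at scale $C/\sqrt n$. Since $d^{-1/2}\le\delta(d,D)$, Lemma 8 now gives

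$$
\mathbb E_U\max_{\Gamma\in\mathcal N}\operatorname{dist}_H\big(\mathcal O_\Gamma(G),\mathcal O_\Gamma(G[U])\big)\le C\Big(\delta(d,D)+\sqrt{\log|\mathcal N|/n}\Big). \tag{11}
$$

### A.6 Node sampling

Assume $d'\ge1$, since otherwise (6) is trivial. Put

$$
e(n)=\mathbb E\max_{\Gamma\in\mathcal N}\operatorname{dist}_H\big(\mathcal O_\Gamma(\bar G_n),\mathcal O_\Gamma(W)\big).
$$

**Large degrees.** Given $u_i$, the degree of $i$ in $G_n$ has mean at most 1 and variance at most $(K+K')/n$. When the degree exceeds 2, it is at most twice its squared deviation from that mean. Therefore

$$
\mathbb E\operatorname{exc}(G_n)\le\mathbb E\operatorname{avg}_i\deg_i\mathbf 1\{\deg_i>2\}\le4K'/n. \tag{12}
$$

The same holds for $\bar G_n$ with $K$ in place of $K'$.

**Doubling.** Obtain $G$ from $\bar G_{2n}$ by deleting all edges at nodes of degree above 2. Then $G$ satisfies (7). By (12), the removed mass $\beta=(2n)^{-2}\sum_{ij}(\bar a_{ij}-a_{ij})$ has expectation at most $C/d$.

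For any mask, use the true messages on $\bar G_{2n}$ as a proposal on $G$. Its residual is at most $\beta$, so (5) shows that the two outcomes differ by at most $C\beta$. The same argument compares $\bar G_{2n}[U]$ with $G[U]$. There the removed mass is at most $4\beta$, and the remaining degrees are at most 4.

For the random half $U$, the graph $\bar G_{2n}[U]$ has the law of $\bar G_n$. The triangle inequality and (11) give

$$
e(n)\le e(2n)+C\Big(\delta(n/K,D)+\sqrt{\log|\mathcal N|/n}\Big). \tag{13}
$$

**Identifying the limit.** Next, $e(N)\to0$ as $N\to\infty$. It suffices to show this for one network.

First fix a population mask $M$, with true messages $\psi(u)$. On $\bar G_N$, use the mask $M(u_i,u_j)$ and the proposal $\psi(u_i)$. Conditional on $u_i$, the incoming terms are independent, so the expected residual is at most $\sqrt{K/N}+1/N$. The average proposed output has mean $O(M)$ and variance at most $1/N$. By (5) and (12), the sample outcome is within expected distance $C\sqrt{K/N}$ of $O(M)$. The same calculation applies to $G_N$ with $K'$ in place of $K$. Applying it to a finite net of the bounded set $\mathcal O(W)$ proves one direction of Hausdorff convergence.

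For the other direction, let $\iota(u)$ index the $\lceil Nu\rceil$-th smallest sample point, and put

$$
\beta_N=\sum_c\iint|W^c(u,v)-\bar a^c_{\iota(u)\iota(v)}|\,du\,dv+\int\sup_{|\psi|\le K}|\Gamma(x(u),\psi)-\Gamma(x(u_{\iota(u)}),\psi)|\,du.
$$

To see that $\mathbb E\beta_N\to0$, regard $u\mapsto\Gamma(x(u),\cdot)$ as an integrable map into the separable Banach space of continuous functions on the ball of radius $K$. If this map and the kernels are continuous, convergence follows from $\sup_u|u_{\iota(u)}-u|\to0$, with the diagonal cells contributing $O(K/N)$. In general, approximate them in $L^1$ by continuous functions. Substituting the sample points does not increase the expected $L^1$ approximation error off the diagonal cells.

Now lift any mask on $\bar G_N$, together with its true messages, to $[0,1]$ through $\iota$. These messages have norm at most $K$. The lifted proposal has residual at most $\beta_N$, and its average output is within $\beta_N$ of the sample outcome. By (5), every sample outcome is within $C\beta_N$ of $\mathcal O(W)$. Hence $e(N)\to0$.

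Sum (13) over $n,2n,4n,\dots$. For each of the two expressions in $\delta$, the series is at most a constant times its first term. Thus

$$
e(n)\le C\Big(\delta(d,D)+\sqrt{\log|\mathcal N|/n}\Big). \tag{14}
$$

### A.7 Edge sampling and the main results

*Proof of Theorem 2.* Define

$$
\Xi=\frac1{n^2}\sum_c\sup_{|r_i|,|\phi_i|\le1}\Big|\sum_{i<j}(a^c_{ij}-\bar a^c_{ij})\,\rho_c(r_i\cdot\phi_j+r_j\cdot\phi_i)\Big|,
$$

where the vectors lie in $\mathbb R^D$. By (4), the minimal residuals of any proposal on $G_n$ and $\bar G_n$ differ by at most $\Xi$. The true messages of a mask on one graph therefore have minimal residual at most $\Xi$ on the other. By (5), simultaneously for all networks in $\mathcal N$,

$$
\operatorname{dist}_H(\mathcal O(G_n),\mathcal O(\bar G_n))\le C\big(\Xi+\operatorname{exc}(G_n)+\operatorname{exc}(\bar G_n)\big).
$$

Condition on the $u_i$ and apply (T2) and (T6), with symmetric signs $\omega_{ij}$. Then bound the maximum of $4^n$ sub-Gaussian sums:

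$$
\mathbb E\Xi\le\frac C{n^2}\sum_c\mathbb E\max_{y,z\in\{\pm1\}^n}\sum_{i\ne j}\omega_{ij}a^c_{ij}y_iz_j
\le\frac C{n^2}\Big(n\,\mathbb E\sum_{i<j}a_{ij}^2\Big)^{1/2}\le C\sqrt{K'/n}.
$$

The last step uses $\mathbb Ea_{ij}^2\le K'\,\mathbb Ea_{ij}\le K'$. Together with (12) and (14), this proves (6).

For hard masks, apply Lemma 6 with deterministic labels, the true messages of a given mask, and $K'$ in place of $K$. Then $R=0$. The resulting error bound is the same for all masks and networks, and its expectation is at most $C/\sqrt{d'}$. □

*Proof of Corollary 3.* Let $W_G$ be the step population of $G$ on $N$ equal cells. It satisfies (3) with $K=sN/\Delta$, and $G_n$ is its weighted sample. Clearly $\mathcal O(G)\subset\mathcal O(W_G)$.

Conversely, take a mask on $W_G$. In Lemma 6, let $\xi_i$ be uniform in cell $i$, and evaluate the mask and its true messages at these labels. Then $R=0$, so $\operatorname{dist}_H(\mathcal O(G),\mathcal O(W_G))\le C\sqrt{K/N}\le C\sqrt{K/n}$. Apply Theorem 2 with $K'=K$. If $d\ge1$, the term $d^{-1/2}$ is at most $\delta(d,D)$. If $d<1$, the claim is trivial. □

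*Proof of Corollary 4.* Apply Theorem 2 to an $n^{-1/2}$-net of the parameter ball, of size at most $(3\sqrt n)^P$. For a common mask, the true messages at $\theta'$ form a proposal at $\theta$ with residual at most $\Lambda|\theta-\theta'|\operatorname{avg}\deg$. The proposed outputs change by at most $\Lambda|\theta-\theta'|$. By (5) and (12), passing from the net to all parameters costs at most $C(n^{-1/2}+1/d')$ in expectation. □

### A.8 Proof of the lower bound

Let $m=\min\{\lfloor D/2\rfloor,\lfloor\sqrt n\rfloor\}$. By Hoeffding's inequality, a Hamming ball of radius $m/4$ contains at most a fraction $e^{-m/8}$ of $\{0,1\}^m$. Greedy selection gives a code $\mathcal C$ with $|\mathcal C|\ge e^{m/8}$ and pairwise distances at least $m/4$.

**The network.** Half of the population are *hubs*, split equally into $m$ classes. The other half are *voters*, split equally into $m$ teams. Each voter also carries a table $t\in\{\pm1\}^{\mathcal C}$. A hub of class $j$ sends $(e_j,0)\in\mathbb R^{2m}$, and a voter of team $k$ sends $(0,e_k)$.

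Write the received vector as $\psi=(p,q)/(2m)$, and define

$$
g_t(p)=\sum_{z\in\mathcal C}t(z)\Big(\frac18-\frac{\|p-z\|_1}m\Big)_+,\qquad
\operatorname{pen}(q)=\frac1m\sum_k\min\{1,|q_k|,|1-q_k|\}.
$$

A voter outputs $g_t(p)/(2\sqrt m)$, and a hub outputs $-\operatorname{pen}(q)/(2\sqrt m)$.

The summands of $g_t$ are nonzero on disjoint sets, so $g_t$ is $1/m$-Lipschitz in $\ell_1$. So is $\operatorname{pen}$. Since $\|\cdot\|_1\le\sqrt m\,|\cdot|$ on $\mathbb R^m$, both outputs are 1-Lipschitz in $\psi$. They are also bounded by 1.

Under a population mask $M$, the coordinate $p_j(u)$ is the average of $M(u,\cdot)$ over class $j$. Likewise $q_k(v)$ is the average of $M(\cdot,v)$ over team $k$. The outcome is

$$
O(M)=\frac1{4\sqrt m}\Big(\mathbb E_{\text{voter }u}\,g_{t(u)}(p(u))-\mathbb E_{\text{hub }v}\operatorname{pen}(q(v))\Big).
$$

**The null population.** Let the tables be uniformly distributed within each team. Then $O(M)\le0$ for every mask.

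To prove this, let $b_k(v)\in\{0,1\}$ be an integer nearest to $q_k(v)$. Let $p^k_j$ be the average of $b_k$ over hub class $j$. Since $0\le M\le1$,

$$
\mathbb E_{u\in\text{team }k}|M(u,v)-b_k(v)|=\min\{q_k(v),1-q_k(v)\}.
$$

Averaging over hubs and teams, and using the triangle inequality, gives

$$
\frac1m\sum_k\mathbb E_{u\in\text{team }k}\frac{\|p(u)-p^k\|_1}m\le\mathbb E_{\text{hub }v}\operatorname{pen}(q(v)).
$$

The vector $p^k$ is common to the whole team and each $t(z)$ has mean zero, so $\mathbb E_{u\in\text{team }k}\,g_{t(u)}(p^k)=0$. The Lipschitz bound on $g_t$ now gives $O(M)\le0$.

**The planted populations.** Put $\beta=m/\sqrt{8n}\le1$. For $\mathbf z=(z_1,\dots,z_m)\in\mathcal C^m$, give the entry $t(z_k)$ mean $\beta$ in team $k$. All other entries remain independent and uniform. Connect team $k$ to class $j$ exactly when $(z_k)_j=1$. This mask has zero penalty, so

$$
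\sup\mathcal O(W)\ge\frac\beta{32\sqrt m}=\frac1{32}\sqrt{\frac m{8n}}=:\alpha.
$$

**Indistinguishability.** The sample is a complete graph with $n$ independent data points. Let $P_0$ be its null law. Let $P_1$ be the mixture of the planted laws over uniform $\mathbf z$.

For one node, the likelihood ratio of population $\mathbf z$ is 1 at a hub and $1+\beta t(z_k)$ at a voter of team $k$. Under the null, the product of the ratios for $\mathbf z$ and $\mathbf z'$ has mean $1+\beta^2X/(2m)$, where $X=\#\{k:z_k=z'_k\}$. For independent uniform $\mathbf z,\mathbf z'$, the variable $X$ has law $\operatorname{Bin}(m,1/|\mathcal C|)$. Hence

$$
\mathbb E_{P_0}\Big(\frac{dP_1}{dP_0}\Big)^2=\mathbb E\Big(1+\frac{\beta^2X}{2m}\Big)^n\le\mathbb Ee^{mX/16}\le(1+e^{-m/16})^m\le e^6,
$$

because $me^{-m/16}\le16/e<6$.

Let $A=\{\hat J\ge\alpha/2\}$. Cauchy–Schwarz gives $P_1(A)\le e^3P_0(A)^{1/2}$. So either $P_0(A)\ge e^{-6}/4$ or $P_1(A^c)\ge1/2$. In either case, the estimator errs by at least $\alpha/2$ with probability at least $e^{-6}/4$ on some population in the family. Finally, $\alpha\ge c\min\{n^{-1/4},\sqrt{D/n}\}$ by the choice of $m$. This proves Theorem 5. □

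## B Positioning Relative to Earlier Sampling Results

| Work | Quantity compared | Optimized variables | Guarantee on dense graphs |
|---|---|---|---|
| Anonymous (2026) | Edge sensitivity | None | $O(n^{-1/2})$ under edge noise on a fixed grid |
| Bender & Krauthgamer (2026); Bei & Wu (2026) | Max-Cut; fixed-alphabet constraint problems | Vertex labels | $\Theta(\varepsilon^{-2})$ nodes |
| Lovász & Vesztergombi (2013); Karpinski & Markó (2014) | Optimum of any estimable parameter | Edge colors | Estimable, with a triply exponential bound |
| This paper | All outcomes of a bounded Lipschitz network of fixed depth | Edge masks | $\Theta(\varepsilon^{-4})$ nodes uniformly in width; $\widetilde\Theta(\varepsilon^{-2}\min\{D,\varepsilon^{-2}\})$ at width $D\ge2$ |
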